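# Functional laws of the iterated logarithm for local empirical processes at all points of a set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional law of the iterated logarithm of Deheuvels and Mason describes the local empirical process at one fixed point. Under their bandwidth conditions, we describe it simultaneously at all points of a compact set $E$. The density is continuous and positive near $E$, and the index class is bounded and compactly supported, with translates and dilates lying in a Donsker class. Let $\mathbb S\ne\{0\}$ be the Strassen set. We define a packing index $p$ and a Hausdorff index $q$ of $E$ such that, almost surely, the pointwise limit sets have intersection $\sqrt{1-q}\,\mathbb S$ and, when $p<\infty$, their union has closure $\sqrt{1+p}\,\mathbb S$. The classical law holds at all points of $E$ at once if and only if $p=0$. For increments of the empirical distribution function, when $E$ has positive volume and the bandwidth satisfies $\log(1/h_n)/\log\log n\to\infty$, we determine all the limit sets that occur.

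## 1. Introduction and outline of results

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with density $f$, and let $E\subset\mathbb R^d$ be nonempty and compact. Write $\lambda$ for Lebesgue measure, $B(t,r)$ for the closed balls of the maximum norm, and $\ell(n)=\log\log\max(n,e^e)$. The bandwidth is $h_n=(k(n)/n)^{1/d}$, where:

**(K.1)** $0<k(n)\le n$, $k(n)\uparrow\infty$ and $k(n)/n\downarrow0$.

**(K.2)** $k(n)/\ell(n)\to\infty$.

For a function $g$ on $\mathbb R^d$, put $g_{t,r}(z)=g((z-t)/r)$. Let $\mathcal G$ be a class of functions. We assume that there are a closed cube $Q$ and a class $\mathcal D$ of Borel functions satisfying $|g|\le\mathbf 1_Q$, with the following properties.

**(G.1)** $\mathcal D$ is Donsker for the uniform law on $Q$, and each of its members is the pointwise limit of a sequence from one countable subclass.

**(G.2)** $g_{v,\rho}\in\mathcal D$ whenever $g\in\mathcal G$, $\frac12\le\rho\le1$ and $|v|\le1$. If $E$ is a single point, only $v=0$ is required.

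**(F)** For some $r_*>0$, the restriction of $f$ to the compact set $E^*=\bigcup_{0\le r\le r_*}(E+rQ)$ is continuous and positive.

The normalized *local empirical process* at $t\in E$ is
$$
\Theta_n^t(g)=\frac1{b_t(n)}\sum_{i=1}^n\{g_{t,h_n}(X_i)-\mathbf Eg_{t,h_n}(X_i)\},\qquad b_t(n)=\{2f(t)k(n)\ell(n)\}^{1/2}.
$$
It belongs to the space $B(\mathcal G)$ of bounded functions on $\mathcal G$, with supremum norm $\|\cdot\|$. Let $\mathbb L(t)$ be the set of limit points of $\{\Theta_n^t,\ n\ge1\}$. For $\phi\in L^2(\lambda)$ put $\hat\phi(g)=\int g\phi\,d\lambda$. The Strassen set is $\mathbb S=\{\hat\phi:\|\phi\|_2\le1\}$, and $\mathbb X$ denotes its closed linear span in $B(\mathcal G)$.

Our starting point is the following extension of a result of Mason (1988).

**Theorem A** [Deheuvels and Mason (1994), Theorem 1.1]. *Let the $X_i$ be uniform on $[0,1]^d$, let $t$ be fixed, and let $\mathcal G$ consist of the indicators of a class of sets satisfying conditions (C.1)–(C.5) of that paper. Under (K.1) and (K.2), almost surely $\{\Theta_n^t\}$ is relatively compact and $\mathbb L(t)=\mathbb S$.*

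Their conditions (C.1)–(C.4) imply (G.1), (G.2) and (F) for $E=\{t\}$ and $\mathcal D=\mathcal G$. The same paper treats finitely many points jointly. Einmahl and Mason (1997) passed to classes of functions and more general distributions. Arcones (1997) gave necessary and sufficient conditions for related triangular arrays, and Varron (2012) studied uniformity in the bandwidth. In these laws the point is fixed in advance. The conclusion also holds at almost every point; see Varron (2011) for spatial results of this kind.

Results covering all points mostly use the larger norming in which $\log(1/h_n)$ replaces $\ell(n)$; see Deheuvels and Mason (1992) and Mason (2004). Mason, Shorack and Wellner (1983) treated the oscillation modulus also for logarithmic bandwidths, where the two normings are comparable. Following Orey and Taylor (1974), Deheuvels and Mason (1995) computed the dimension of the set of points with exceptionally large empirical increments. For Brownian motion $W$, the sets containing such points are described by the next theorem, which also has a functional version.

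**Theorem B** [Khoshnevisan, Peres and Xiao (2000)]. *If $E\subset[0,1]$ is compact and nonempty, with packing dimension $\dim_PE$, then almost surely*
$$
\sup_{t\in E}\limsup_{h\downarrow0}\frac{|W(t+h)-W(t)|}{\sqrt{2h\log(1/h)}}=\sqrt{\dim_PE}.
$$

Points with exceptionally small increments are known as slow points; see Kahane (1985) and, for fractional Brownian motion, Khoshnevisan and Lee (2026).

Our first aim is to find the form that Theorem A takes, with its own norming, when one null set must serve for all $t\in E$. Two indices are needed. Let $N(F,r)$ be the least number of balls of radius $r$ centered in $F$ that cover $F$, and set
$$
\bar p(F)=\limsup_{n\to\infty}\frac{\log N(F,h_n)}{\ell(n)},\qquad
p(E)=\inf\Big\{\sup_i\bar p(F_i):E=\bigcup_{i\ge1}F_i\Big\}.
$$
Next, using finite or countable covers, set
$$
\mathcal H_\gamma(E)=\inf\Big\{\sum_ie^{-(\log n_i)^\gamma}:E\subset\bigcup_iB(t_i,h_{n_i})\Big\},\qquad
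q(E)=\inf\{\gamma>0:\mathcal H_\gamma(E)=0\}.
$$
Covering $E$, or each $F_i$, by balls of equal radius shows that $q(E)\le1$, and that $q(E)=0$ whenever $p(E)<\infty$.

**Theorem 1.1.** *Assume (K.1), (K.2), (G.1), (G.2) and (F). The following statements hold with probability one.*

*(i) If $p(E)<\infty$, then $\{\Theta_n^t\}$ is relatively compact for every $t\in E$, and*
$$
\overline{\bigcup_{t\in E}\mathbb L(t)}=\sqrt{1+p(E)}\;\mathbb S.
$$
*If $p(E)=\infty$, the set on the left contains $\mathbb X$.*

*(ii) In all cases,*
$$
\bigcap_{t\in E}\mathbb L(t)=\sqrt{1-q(E)}\;\mathbb S.
$$

*(iii) Suppose that $\mathbb S\ne\{0\}$. Then $\{\Theta_n^t\}$ is relatively compact with limit set $\mathbb S$ for every $t\in E$ if and only if $p(E)=0$.*

Theorem A follows by taking $E=\{t\}$.

Our second aim is to identify the individual limit sets. For $0\le\gamma\le1$, consider the following condition.

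**(M$_\gamma$)** $E$ carries a probability measure $\mu$ for which $\psi(n)=-\log\sup_z\mu(B(z,h_n))$ satisfies
$$
\frac{\psi(n)}{\ell(n)}\to\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\log\psi(n)}{\ell(n)}\ge\gamma .
$$

By Fact 4 below, it holds whenever $0<\gamma<q(E)$.

**Theorem 1.2.** *Assume (M$_\gamma$) and the hypotheses of Theorem 1.1. With probability one, the following hold simultaneously for all closed sets $\mathbb K$ with $\sqrt{1-\gamma}\,\mathbb S\subset\mathbb K\subset\mathbb X$.*

*(a) If $\mathbb K$ is compact and connected, there is $t\in E$ such that $\{\Theta_n^t\}$ is relatively compact and $\mathbb L(t)=\mathbb K$.*

*(b) If $\mathbb X$ has infinite dimension, there is $t\in E$ such that $\mathbb L(t)=\mathbb K$.*

Both theorems are proved in Section 2. The category argument for Theorem 1.1(i) follows Khoshnevisan, Peres and Xiao (2000). The construction for Theorem 1.2 uses a positive martingale and a second moment estimate, in the manner of Kahane (1987) and Lyons (1992). Its main step is to cut the sample into independent blocks and prescribe, at a controlled cost, both the trajectory that a block produces and the decay of its later influence. Section 3 evaluates the indices and gives applications to empirical increments and density estimators.

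## 2. Simultaneous functional laws for local empirical processes

### 2.1. Notation and preliminary facts

The hypotheses of Theorem 1.1 are in force throughout. The letter $c$ denotes positive constants that may depend on the fixed parameters of a lemma. All constants, $o(1)$ terms and thresholds for "large" are uniform in the points of $E$ and in the time intervals $I$ below.

Fix $R$ with $Q\subset B(0,R)$, and put
$$
r_j=h_{2^j},\qquad k_j=2^jr_j^d,\qquad b_j=\{2k_j\ell(2^j)\min_{E^*}f\}^{1/2}.
$$
We say that $n$ has *level* $j$ if $2^j\le n<2^{j+1}$. In that case $\frac12\le h_n/r_j\le1$ by (K.1). Moreover, $\ell(2^j)\sim\log j$, and $b_j/\log j\to\infty$ by (K.2).

Let $\tau_1<\tau_2<\cdots$ be the arrival times of a unit Poisson process independent of the sample. Then $\Pi=\sum_i\delta_{(\tau_i,X_i)}$ is a Poisson process with intensity $d\nu=f(z)\,dx\,dz$. Put $\tilde\Pi=\Pi-\nu$. For a time interval $I$ of the form $(x_0,x_1]$ or $(0,\infty)$, let $I_x=I\cap(0,x]$ and
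$$
\tilde\Pi(I,g)=\int_{I\times\mathbb R^d}g(z)\,d\tilde\Pi,\qquad
Y_{n,x}^t(I)(g)=\frac{\tilde\Pi(I_x,g_{t,h_n})}{b_t(n)}.
$$
We omit $I$ when $I=(0,\infty)$. Let $T_n=[n-n^{2/3},n+n^{2/3}]$. Almost surely $\tau_n-n=O(\sqrt{n\ell(n)})$, so that
$$
\tau_n\in T_n\ \text{ eventually},\qquad \sup_{t\in E}\|\Theta_n^t-Y_{n,\tau_n}^t\|=O(h_n^{d/2})\to0.\tag{2.1}
$$
It therefore suffices to control $Y_{n,x}^t$ uniformly over $x\in T_n$. Define
$$
M_j^t(I)=b_j^{-1}\sup\{|\tilde\Pi(I_x,g_{t,r_j})|:0\le x\le2^{j+2},\ g\in\mathcal D\}.
$$
Since $(g_{v,\rho})_{t,r}=g_{t+rv,r\rho}$, condition (G.2) gives
$$
\|Y_{n,x}^u(I)\|\le M_j^t(I)\quad\text{for $n$ of level $j$, }x\in T_n,\ u\in E\cap B(t,r_j).\tag{2.2}
$$
By (G.1), the suprema used to define events below reduce to countable ones. These events are thus jointly measurable in $t$ and the sample point.

**Fact 1** [van der Vaart and Wellner (1996), Sections 2.1 and 2.3]. *The class $\mathcal D$ is totally bounded in $L^2(\lambda)$. For independent $V_i$ uniform on $Q$,*
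$$
\mathbf E\sup_{g\in\mathcal D}\Big|\sum_{i\le n}\{g(V_i)-\mathbf Eg(V_i)\}\Big|\le c\sqrt n.
$$

Total boundedness implies that $\sup_{g\in\mathcal G}\|g_{v,1}-g\|_2\to0$ as $v\to0$. Together with weak compactness of the unit ball of $L^2$, it also implies that $\mathbb S$ is compact.

We fix a countable $\mathbb Q$-vector space $\mathcal L$ of Lipschitz functions vanishing off $Q$ that is dense in $L^2(Q)$. For $s>0$, the set $\{\hat\phi:\phi\in\mathcal L,\ \|\phi\|_2^2<s\}$ is dense in $\sqrt s\,\mathbb S$.

**Fact 2** [Reynaud-Bouret (2003), Corollary 2]. *Let $Z=\sup_w|\int w\,d\tilde\Pi|$, where $w$ ranges over countably many functions supported in one set of finite $\nu$-measure, with $|w|\le b$ and $\int w^2d\nu\le\sigma^2$. For a universal constant $c$ and all $y>0$,*
$$
\mathbf P\big(Z>2\mathbf EZ+c\sigma\sqrt y+cby\big)\le e^{-y}.
$$

Suppose that $\chi(x,z)$ has bounded support and $|\chi|\le\kappa f$, with $\kappa\le\frac12$. Let $\mathbf P_\chi$ be the law under which $\Pi$ has intensity $f+\chi$.

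**Fact 3.** *For every event $A$ determined by $\Pi$ with $\mathbf P_\chi(A)>0$,*
$$
\log\mathbf P(A)\ge-\frac{(\frac12+\kappa)\iint\chi^2/f+\log2}{\mathbf P_\chi(A)}.
$$

*Proof.* The relative entropy of $\mathbf P_\chi$ with respect to $\mathbf P$ equals $\iint\{(f+\chi)\log(1+\chi/f)-\chi\}$. This is at most $(\frac12+\kappa)\iint\chi^2/f$. By Jensen's inequality on $A$ and $A^c$, it is at least $-\mathbf P_\chi(A)\log\mathbf P(A)-\log2$. □

**Fact 4.** *If $0<\gamma<q(E)$, then (M$_\gamma$) holds.*

*Proof.* Frostman's lemma [Carleson (1967), Section II] states that a compact set of positive Hausdorff content for a continuous nondecreasing gauge $w$ carries a probability measure with $\mu(B(z,r))\le cw(r)$.

For $r\le h_1$ let $n(r)=\max\{n:h_n\ge r\}$ and $w_0(r)=\exp\{-(\log n(r))^\gamma\}$. For $r>h_1$ let $w_0(r)=1$. Interpolating linearly between the values $w(2^i)=w_0(2^{i+1})$, $i\in\mathbb Z$, gives a gauge with $w_0(r)\le w(r)\le w_0(4r)$. Since $\mathcal H_\gamma(E)>0$, the $w$-content of $E$ is positive. Covering $B(z,h_n)$ by $4^d$ balls of radius $h_n/4$, we obtain $\mu(B(z,h_n))\le c\exp\{-(\log n)^\gamma\}$. □

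### 2.2. Moment and oscillation bounds

Given $\chi$ as in Fact 3, let $\bar M_j^t(I)$ be defined like $M_j^t(I)$, but with $\Pi$ compensated by $f+\chi$. The two coincide when $\chi=0$.

**Lemma 2.1.** *For large $j$, uniformly in $\chi$,*
$$
\mathbf E_\chi\bar M_j^t(I)\le c\Big(\frac{\operatorname{length}(I_{2^{j+2}})}{2^j\log j}\Big)^{1/2}.
$$

*Proof.* Add an independent compensated Poisson process so that the intensity on $I_{2^{j+2}}\times(t+r_jQ)$ becomes the constant $2\max_{E^*}f$. By Jensen's inequality, this cannot decrease the expectation. Symmetrization and Lévy's inequality remove the supremum over $x$ at the cost of a factor 4.

Given their number $N$, the points have independent uniform locations in $t+r_jQ$. Fact 1 bounds the remaining expected supremum by $c\mathbf E\sqrt N+\mathbf E|N-\mathbf EN|\le c\sqrt{\mathbf EN}$. Now use $\mathbf EN=c\,r_j^d\operatorname{length}(I_{2^{j+2}})$ and divide by $b_j$. □

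The oscillation modulus is
$$
\Omega_j^t(I,\eta)=b_j^{-1}\sup|\tilde\Pi(I_x,g_{t,r_j})-\tilde\Pi(I_{x'},g'_{t,r_j})|.
$$
Here the supremum is over $x,x'\in[0,2^{j+2}]$ and $g,g'\in\mathcal D$ with $|x-x'|<\eta2^j$ and $\|g-g'\|_2^2<\eta$.

**Lemma 2.2.** *Let $\varepsilon,A>0$. If $\eta>0$ is small enough, then $\mathbf P(\Omega_j^t(I,\eta)>\varepsilon)\le j^{-A}$ for large $j$.*

*Proof.* By Lemma 2.1, $\mathbf E\Omega_j^t(I,\eta)\le2\mathbf EM_j^t(I)\to0$. Apply Fact 2 with $b=2/b_j$, $\sigma^2=c\eta/\log j$ and $y=A\log j$. The resulting threshold is at most $c\sqrt{A\eta}+o(1)$. □

The next estimate is strong enough for a union bound over all locations, however slowly $k(n)/\ell(n)$ grows.

**Lemma 2.3.** *Let $\varepsilon,A>0$. For large $J$,*
$$
\mathbf P\Big(\sum_{J<j\le2J}M_j^t>\varepsilon J\Big)\le e^{-AJ}.
$$

*Proof.* Call the sum $S$. By Lemma 2.1, $\mathbf ES=o(J)$. Adding a point $(x,z)$ to $\Pi$ changes $S$ by at most $w(x,z)$, where
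$$
w=\sum_{J<j\le2J}b_j^{-1}\mathbf 1_{C_j},\qquad C_j=(0,2^{j+2}]\times(t+r_jQ).
$$
With $\varphi(y)=e^y-1-y$, we claim that for $\theta>0$,
$$
\log\mathbf Ee^{\theta(S-\mathbf ES)}\le\int\varphi(\theta w)\,d\nu.\tag{2.3}
$$
Inequalities of this type are known [see Wu (2000)], and the martingale argument of Yurinskii (1974) gives a short proof. Write $\Pi$ as a sum of $N$ independent Poisson processes $\Pi_i$ of intensity $\nu/N$, and let $\xi_i=\int w\,d\Pi_i$. Deleting $\Pi_i$ changes $S$ by at most $\xi_i$. Hence the $i$th Doob martingale difference of $S$ is bounded in absolute value by $\xi_i+\mathbf E\xi_i$. The left side of (2.3) is therefore at most $N\mathbf E\varphi(\theta\xi_1+\theta\mathbf E\xi_1)$. By the exponential formula for Poisson integrals, this tends to the right side as $N\to\infty$.

For $i\le j$ we have $\nu(C_i\cap C_j)\le c2^ir_j^d\le c2^{(i-j)/2}(k_ik_j)^{1/2}$. Since $\sum_{a\ge0}2^{-a/2}<4$, it follows that for $m\ge2$,
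$$
\frac1{m!}\int w^m\,d\nu\le\sum_{j_1\le\cdots\le j_m}\frac{\nu(C_{j_1}\cap C_{j_m})}{b_{j_1}\cdots b_{j_m}}\le\frac{cJ\,4^{m-1}}{b_J^{m-2}\log J},
$$
with $c$ independent of $m$. For fixed $\theta$, the right side of (2.3) is thus $O(J/\log J)$. Markov's inequality gives $\mathbf P(S>\varepsilon J)\le e^{-\theta\varepsilon J+o(J)}$. Take $\theta>A/\varepsilon$. □

### 2.3. Proofs of the theorems

We first estimate the probabilities of leaving a multiple of $\mathbb S$ and of approaching a given function.

**Lemma 2.4.** *Let $s\ge0$ and $\varepsilon>0$. There is $\delta>0$ such that, for large $j$, there are events $G_j^t(I)$ of probability at least $1-j^{-s-\delta}$, determined by $\Pi$ on $I\times B(t,Rr_j)$, on which*
$$
\operatorname{dist}\big(Y_{n,x}^u(I),\sqrt s\,\mathbb S\big)\le\varepsilon
$$
*for all $n$ of level $j$, $x\in T_n$ and $u\in E\cap B(t,r_j)$.*

*Proof.* For bounded $\Psi$ vanishing off $(0,4]\times Q$, put
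$$
\zeta(\Psi)=\frac1{b_t(2^j)}\int_{I\times\mathbb R^d}\Psi\Big(\frac x{2^j},\frac{z-t}{r_j}\Big)\,d\tilde\Pi.
$$
Let $\Psi_{y,g}=\mathbf 1_{(0,y]}\otimes g$. Fix $0<\kappa<1$, and choose $\eta\le\kappa^2$ so that $\mathbf P(\Omega_j^t(I,\eta)>\kappa)\le j^{-s-1}$ for large $j$.

Choose finitely many pairs $(y',g')\in[0,4]\times\mathcal D$ so that every $(y,g)$ in this set satisfies $|y-y'|<\eta$ and $\|g-g'\|_2^2<\eta$ for one of them. Let $e_1,\dots,e_N$ be bounded functions forming an orthonormal basis of the span of the $\Psi_{y',g'}$ in $L^2((0,4]\times Q)$. Set $\Phi=\sum_i\zeta(e_i)e_i$. Almost surely,
$$
\zeta(\Psi_{y',g'})=\langle\Phi,\Psi_{y',g'}\rangle\quad\text{for each chosen pair}.\tag{2.4}
$$

For a fixed unit vector $e$ of the span, $\zeta(e)$ is a compensated Poisson integral with variance at most $(1+o(1))/(2\log j)$. Its integrand is uniformly $o(1/\log j)$. Bernstein's inequality gives $\mathbf P(\zeta(e)>y)\le j^{-y^2+o(1)}$ for each $y>0$. A sufficiently fine finite net of the unit sphere then yields
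$$
\mathbf P(\|\Phi\|_2>\sqrt s+\kappa)\le j^{-s-\kappa^2/4}
$$
for large $j$. Let $G_j^t(I)$ be the event that (2.4) holds, $\|\Phi\|_2\le\sqrt s+\kappa$ and $\Omega_j^t(I,\eta)\le\kappa$. It has the required probability with $\delta=\kappa^2/5$. On this event,
$$
|\zeta(\Psi_{y,g})-\langle\Phi,\Psi_{y,g}\rangle|\le c\kappa\qquad(0\le y\le4,\ g\in\mathcal D),
$$
where $c$ does not depend on $\kappa$.

Now put $y=x/2^j$, $\rho=h_n/r_j$, $v=(u-t)/r_j$ and $\beta=b_t(2^j)/b_u(n)$. For large $j$ we have $\beta\le2$. Since $Y_{n,x}^u(I)(g)=\beta\zeta(\Psi_{y,g_{v,\rho}})$, we get $\|Y_{n,x}^u(I)-\hat\phi\|\le2c\kappa$, where
$$
\phi(z)=\beta\rho^d\int_0^y\Phi(y_1,v+\rho z)\,dy_1.
$$
The Cauchy–Schwarz inequality gives
$$
\|\phi\|_2^2\le\beta^2\rho^dy\,\|\Phi\|_2^2\le\frac{f(t)}{f(u)}\,\frac xn\,\|\Phi\|_2^2\le(1+o(1))(\sqrt s+\kappa)^2.
$$
As $\mathbb S$ is bounded, the lemma follows for $\kappa$ small enough. □

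**Lemma 2.5.** *Let $\phi\in\mathcal L$, $s>\|\phi\|_2^2$ and $\varepsilon>0$. There is $\eta\in(0,1)$ such that, for large $J$, there are events $H_J^t$ of probability at least $1-\exp(-J^{1-s})$, determined by $\Pi$ on $(0,\infty)\times B(t,Rr_J)$, with the following property. On $H_J^t$, for some $j\in(J,2J]$ and all $u\in E\cap B(t,\eta r_{2J})$,*
$$
\sup_{x\in T_{2^j}}\|Y_{2^j,x}^u-\hat\phi\|\le\varepsilon.\tag{2.5}
$$

*Proof.* *Step 1.* Choose an integer $m\ge2$ and a number $s'$ with $\|\phi\|_2^2/\theta<s'<s$, where $\theta=1-2^{1-m}$. Let $j$ range over the multiples of $m$ in $(J,2J]$. The intervals $I^j=(2^{j+1-m},2^{j+1}]$ are disjoint. Put
$$
\chi(x,z)=\frac{b_t(2^j)}{\theta k_j}\,\phi_{t,r_j}(z)\,\mathbf 1\{2^{j+1-m}<x\le2^j\}.
$$
Then $\sup|\chi|\to0$ and $\iint\chi^2/f=(2+o(1))\theta^{-1}\|\phi\|_2^2\log j$. Also $\|Y_{2^j,2^j}^t(I^j)-\hat\phi\|\le\bar M_j^t(I^j)$, which tends to zero in $\mathbf P_\chi$-probability by Lemma 2.1. Fact 3 gives
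$$
\mathbf P\big(\|Y_{2^j,2^j}^t(I^j)-\hat\phi\|\le\varepsilon/4\big)\ge2j^{-s'}
$$
for large $j$. Let $F_j$ be the intersection of this event with $\{\Omega_j^t(I^j,\eta')\le\varepsilon/4\}$. For $\eta'$ small, Lemma 2.2 shows that $\mathbf P(F_j)\ge\pi:=(2J)^{-s'}$.

*Step 2.* Let $D_j=\{M_j^t((0,2^{j+1-m}])\le\varepsilon/4\}$ and $H_J^t=\bigcup_j(D_j\cap F_j)$. Choose $\eta$ so that $\|g_{v,1}-g\|_2^2<\eta'$ for $g\in\mathcal G$ and $|v|\le\eta$. On $D_j\cap F_j$, for $u$ and $x$ as in the statement,
$$
\big\|Y_{2^j,x}^u-\{f(t)/f(u)\}^{1/2}\,Y_{2^j,2^j}^t(I^j)\big\|\le\varepsilon/2.
$$
Since $f(t)/f(u)\to1$, (2.5) follows for large $J$.

*Step 3.* The event $F_j$ is independent of $\Pi$ up to time $2^{j+1-m}$, and this part of $\Pi$ determines $D_j$ and all earlier $D_i,F_i$. Hence
$$
\mathbf E\prod_j\Big\{\mathbf 1(D_j^c)+\frac{\mathbf 1(D_j\cap F_j^c)}{1-\pi}\Big\}\le1.
$$
By Lemma 2.3, outside an event of probability $e^{-J}$ we have $\sum_{J<i\le2J}M_i^t\le\varepsilon J/(16m)$. In that case at least $J/(2m)$ of the $D_j$ occur. Therefore, for large $J$,
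$$
1-\mathbf P(H_J^t)\le(1-\pi)^{J/(2m)}+e^{-J}\le\exp(-cJ^{1-s'}+e^{-J/2})\le\exp(-J^{1-s}).\qquad\square
$$

We next prescribe the contribution of a time interval $I=(2^a,2^{a'}]$, where $a<a'$ are integers. The *levels of $I$* are the integers $a-1\le j\le a'-2$.

An *$\varepsilon$-control of $I$* is a jointly measurable family of events $\{A^t,\ t\in E\}$ with two properties. First, $A^t$ is determined by $\Pi$ on $I\times B(t,Rr_{a-1})$. Second, if $Z$ denotes the closure of $\{t\in E:A^t\text{ occurs}\}$, then
$$
\|Y_{n,x}^u(I)\|\le\varepsilon2^{-(j-a')/4}\quad\text{for }u\in Z,\ n\text{ of level }j\ge a'-1,\ x\in T_n.\tag{2.6}
$$

**Lemma 2.6.** *Let $0\le s\le1$ and $\varepsilon>0$. Take $\delta$ from Lemma 2.4 and put $\sigma=\min(1,s+\delta/2)$. For large $a$ and $a'=a+\lceil a^\sigma\rceil$, there is an $\varepsilon$-control of $I$ with $\mathbf P(A^t)\ge\frac12$ such that*
$$
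\operatorname{dist}\big(Y_{n,x}^u(I),\sqrt s\,\mathbb S\big)\le\varepsilon
$$
*whenever $u\in Z$, $x\in T_n$ and the level of $n$ is a level of $I$.*

*Proof.* Take
$$
A^t=\bigcap_{j=a-1}^{a'-2}G_j^t(I)\ \cap\ \Big\{\sum_{j\ge a'-1}2^{(j-a')/4}M_j^t(I)\le\varepsilon\Big\}.
$$
By Lemmas 2.1 and 2.4 and Markov's inequality,
$$
1-\mathbf P(A^t)\le\lceil a^\sigma\rceil(a-1)^{-s-\delta}+\frac{c}{\varepsilon\sqrt{\log a}}\to0.
$$
If $u\in Z$, then for each $j$ there is $t$ within distance $r_j$ of $u$ for which $A^t$ occurs. Lemma 2.4 and (2.2) give the required bounds. □

A *loop* is a Lipschitz function $\Gamma(y,z)$ on $\mathbb R\times\mathbb R^d$ vanishing off $[1,2]\times Q$. Write $\Gamma_y=\Gamma(y,\cdot)$. The *range* of the loop is the compact set $[\Gamma]=\{\hat\Gamma_y:y\in\mathbb R\}\subset\mathbb X$.

**Lemma 2.7.** *Let $\Gamma$ be a loop and $\varepsilon>0$. Put $a'=a+6$ and $m=2^{a+2}$. There is a constant $c_\Gamma$ such that, for large $a$, there is an $\varepsilon$-control of $I$ with $\mathbf P(A^t)\ge a^{-c_\Gamma}$ and*
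$$
\|Y_{n,x}^u(I)-\hat\Gamma_{n/m}\|\le\varepsilon
$$
*whenever $u\in Z$, $x\in T_n$ and the level of $n$ is a level of $I$.*

*Proof.* Set $U_0^t=0$ and, for $n\ge1$ and $n-1<x\le n$,
$$
U_n^t(z)=\frac{b_t(n)}{h_n^d}\,\Gamma\Big(\frac nm,\frac{z-t}{h_n}\Big),\qquad\chi^t(x,z)=U_n^t(z)-U_{n-1}^t(z).
$$
The function $\chi^t$ vanishes off $(m,2m]\times(B(t,Rh_m)\cap E^*)$, a set of volume at most $ck(m)$. By (K.1), $1\le k(n)/k(n-1)\le n/(n-1)$. Consecutive values of $b_t(n)$, and of $h_n$, thus have ratio $1+O(1/n)$. Since $\Gamma$ is Lipschitz,
$$
\sup|\chi^t|\le c\,b_t(m)/k(m)\to0,\qquad\iint(\chi^t)^2/f\le c\log a.
$$
Define $\bar M_j^t$ with $\chi=\chi^t$, and let
$$
A^t=\Big\{\sum_{j\ge a-1}2^{(j-a)/4}\bar M_j^t(I)\le\varepsilon/4\Big\}.
$$
Lemma 2.1 gives $\mathbf P_{\chi^t}(A^t)\to1$. Hence $\mathbf P(A^t)\ge a^{-c_\Gamma}$ by Fact 3.

Let $n$ have level $j\ge a-1$, let $x\in T_n$, and let $u\in E\cap B(t,r_j)$. As in (2.2), on $A^t$ we have, for all $g\in\mathcal G$,
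$$
\Big|Y_{n,x}^u(I)(g)-\frac1{b_u(n)}\int_0^x\!\!\int\chi^t(x',z)g_{u,h_n}(z)\,dz\,dx'\Big|\le\frac\varepsilon4\,2^{-(j-a)/4}.\tag{2.7}
$$
If $u\in Z$, let $t\to u$ through points at which $A^t$ occurs. Then $\chi^t\to\chi^u$ uniformly, so (2.7) holds with $\chi^u$ in place of $\chi^t$.

With this replacement and $x=n$, the integral term telescopes to $\hat\Gamma_{n/m}(g)$. Moving $x$ within $T_n$ changes it by $O(m^{-1/3})$ if $m/2\le n\le4m$. For all other $n$ the term vanishes throughout $T_n$. In particular it vanishes for $j\ge a'-1$. This proves both (2.6) and the stated approximation. □

The next proposition joins these controls at a single point.

**Proposition 2.1.** *Assume (M$_\gamma$), put $s=1-\gamma$, and fix loops $\Gamma^1,\Gamma^2,\dots$. Almost surely, for every integer sequence $\mathbf e=(e_l)$ with $1\le e_l\le l$, there are a point $u\in E$ and consecutive finite blocks $\mathcal B_1,\mathcal B_2,\dots$ covering all large integers such that, as $l\to\infty$,*
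$$
\max_{n\in\mathcal B_l}\operatorname{dist}\big(\Theta_n^u,\sqrt s\,\mathbb S\cup[\Gamma^{e_l}]\big)\to0,\qquad
\sup_{\xi\in[\Gamma^{e_l}]}\ \min_{n\in\mathcal B_l}\|\Theta_n^u-\xi\|\to0.\tag{2.8}
$$

*Proof.* *Step 1: the intervals.* Let $\sigma_l$ be the exponent of Lemma 2.6 for $\varepsilon=1/l$. Set
$$
\psi_a=-\log\sup_z\mu(B(z,2Rr_{a-1}))\ge\psi(2^{a-1})-c.
$$
Either $1-\sigma_l=0$ or $1-\sigma_l<\gamma$. So (M$_\gamma$) gives, for each $l$,
$$
a^{1-\sigma_l}\log a=o(\psi_a)\qquad(a\to\infty).\tag{2.9}
$$

Given integers $J_1<J_2<\cdots$, we build consecutive intervals $I^i=(2^{a_i},2^{a_{i+1}}]$ in stages, starting from $a_1=J_1$. Stage $l$ uses $\varepsilon=1/l$. It begins with one interval from Lemma 2.7, controlled according to $\Gamma^{e_l}$. It continues with intervals from Lemma 2.6 until the right endpoint is at least $2^{J_{l+1}}$.

The intervals do not depend on $\mathbf e$. Write $A_i^t$ and $Z_i$ for the events and closed sets attached to $I^i$. If $I^i$ belongs to stage $l$, then $\mathbf P(A_i^t)\ge\pi_i$ for every $\mathbf e$. Here $\pi_i=a_i^{-c_l}$ for the first interval of the stage, with $c_l=\max_{e\le l}c_{\Gamma^e}$, and $\pi_i=\frac12$ for the others.

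At most $1+y^{1-\sigma_l}$ of these other intervals have $a_i\in[y,2y)$. Summing over dyadic $y$, we obtain for $a\ge J_l$,
$$
\log l+\sum_{i\text{ in stage }l,\ a_i\le a}\log(1/\pi_i)\le C_l\,a^{1-\sigma_l}\log a,
$$
where $C_l$ does not depend on $J_1,J_2,\dots$. By (2.9), we can choose $J_l$ so large that the following hold for all $a\ge J_l$:

- the last bound is at most $2^{-l-1}\psi_a$;
- Lemmas 2.6 and 2.7 apply with $\varepsilon=1/l$ and the loops $\Gamma^1,\dots,\Gamma^l$;
- for each of these loops, the points $\hat\Gamma_{n/m}$ with $m=2^{a+2}$ and $m\le n\le2m$ are $1/l$-dense in its range.

For $I^i$ in stage $l$, summing over stages $1,\dots,l$ gives
$$
l!\prod_{i'\le i}\pi_{i'}^{-1}\le e^{\psi_{a_i}/2}.\tag{2.10}
$$

*Step 2: a point satisfying all controls.* Put $\xi_i^t=\mathbf 1(A_i^t)/\mathbf P(A_i^t)$, $W_0=1$ and
$$
W_i(\mathbf e)=\int\prod_{i'\le i}\xi_{i'}^t\,d\mu(t).
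$$
Controls of different intervals are independent, and $\mathbf E\xi_i^t\xi_i^u\le1/\pi_i$. Moreover, $\xi_i^t$ and $\xi_i^u$ are independent when $|t-u|>2Rr_{a_i-1}$. Consequently,
$$
\mathbf E(W_i-W_{i-1})^2=\iint\operatorname{Cov}(\xi_i^t,\xi_i^u)\prod_{i'<i}\mathbf E(\xi_{i'}^t\xi_{i'}^u)\,d\mu(t)\,d\mu(u)\le e^{-\psi_{a_i}}\prod_{i'\le i}\pi_{i'}^{-1}.
$$
In stage $l$, this increment depends on $\mathbf e$ only through $(e_1,\dots,e_l)$, which takes $l!$ values. By (2.10) and the Cauchy–Schwarz inequality,
$$
\mathbf E\sum_{i\ge1}\max_{\mathbf e}|W_i(\mathbf e)-W_{i-1}(\mathbf e)|\le\sum_{a\ge J_1}e^{-\psi_a/4}=:\alpha.
$$
With probability at least $1-\alpha$, the series inside the expectation is less than 1. Then $W_i(\mathbf e)>0$ for all $i$ and all $\mathbf e$, so every intersection $Z_1\cap\dots\cap Z_i$ is nonempty. By compactness, for each $\mathbf e$ there is a point $u\in\bigcap_iZ_i$.

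*Step 3: the trajectory at $u$.* Suppose that the level $j$ of $n$ is a level of $I^i$, and let $x\in T_n$. Then $x\le2^{a_{i+1}}$, so
$$
Y_{n,x}^u=Y_{n,x}^u((0,2^{a_1}])+\sum_{i'<i}Y_{n,x}^u(I^{i'})+Y_{n,x}^u(I^i).
$$
The first term is $O(1/b_u(n))$. Let $\varepsilon_i$ be the accuracy used for $I^i$. Since $j-a_{i'+1}\ge i-i'-2$, (2.6) bounds the norm of the middle sum by $\sum_{i'<i}\varepsilon_{i'}2^{-(i-i'-2)/4}$. This tends to zero because $\varepsilon_i\to0$. The last term is described by Lemma 2.6 or Lemma 2.7.

Let $\mathcal B_l$ consist of those $n$ whose level is a level of an interval of stage $l$. In view of (2.1), we obtain (2.8). Finally, $\psi_a/\log a\to\infty$, so $\alpha$ can be made arbitrarily small by increasing $J_1$. The conclusion therefore holds almost surely. □

**Proof of Theorem 1.1.** Write $p=p(E)$ and $q=q(E)$. We work on the event (2.1). There, $\hat\phi\in\mathbb L(u)$ as soon as (2.5) holds for infinitely many $j$, for each rational $\varepsilon>0$.

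*Step 1: the outer bound.* Suppose that $p<p'<\infty$. Write $E=\bigcup_iF_i$ with $\bar p(F_i)<p'$. For fixed $i$ and large $j$, the set $F_i$ is covered by at most $j^{p'}$ balls $B(t,r_j)$ with $t\in F_i$. Apply Lemma 2.4 with $s=1+p'$ and $I=(0,\infty)$ at their centers. The failure probability at level $j$ is at most $j^{-1-\delta}$.

We use the Borel–Cantelli lemma for all $i$, all rational $\varepsilon>0$ and all rational $p'>p$. It follows that almost surely
$$
\operatorname{dist}(\Theta_n^u,\sqrt{1+p}\,\mathbb S)\to0\quad\text{for every }u\in E.
$$
As $\mathbb S$ is compact, each sequence is relatively compact, with $\mathbb L(u)\subset\sqrt{1+p}\,\mathbb S$.

*Step 2: sharpness of the outer bound.* Suppose that $0<p'<p$. Remove from $E$ all open balls $V$ with rational center and radius such that $p(E\cap V)\le p'$, and call the remaining compact set $F$. By its definition, the index $p(\cdot)$ of a countable union is the supremum of the indices of its members. Hence $p(E\setminus F)\le p'$ and $F\ne\emptyset$. For the same reason, $\bar p(F\cap V)\ge p(F\cap V)>p'$ for each rational ball $V$ meeting $F$.

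Fix such a $V$, a number $\varepsilon>0$, and $\phi\in\mathcal L$ with $\|\phi\|_2^2<s<1+p'$. For infinitely many $J$, the set $F\cap V$ contains at least $cJ^{p'}$ points at mutual distances greater than $2Rr_J$. The corresponding events $H_J^t$ are independent. The probability that none occurs is at most $\exp(-cJ^{1+p'-s})$, which tends to zero.

Thus, almost surely, for every $J_0$ the set
$$
\{u\in F:\text{(2.5) holds for some }j>J_0\}
$$
contains a relatively open dense subset of $F$. Apply Baire's theorem over all $J_0$, all rational $\varepsilon$ and all such $\phi$. This gives $u\in F$ with $\mathbb L(u)\supset\sqrt{1+p'}\,\mathbb S$. Letting $p'\uparrow p$ along a sequence proves (i) when $p>0$, including $p=\infty$.

*Step 3: the inner bound.* We first show that $0\in\mathbb L(u)$ for all $u$. For large $J$, cover $E$ by at most $cr_{2J}^{-d}\le c4^J$ balls of radius $r_{2J}$ centered in $E$. Apply Lemma 2.3 with $A=2$ at the centers, and then the Borel–Cantelli lemma and (2.2). Almost surely, for all large $J$, every $u\in E$ satisfies (2.5) with $\phi=0$ for some $j\in(J,2J]$. This gives the inner bound when $q=1$.

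Suppose now that $q<1$. Fix $\varepsilon>0$ and $\phi\in\mathcal L$ with $\|\phi\|_2^2<1-q$. Choose $\gamma>q$ and $s$ with $\|\phi\|_2^2<s<1-\gamma$. For each integer $a$, take a cover of $E$ by balls $B(t_i,h_{n_i})$ with
$$
\sum_i\exp\{-(\log n_i)^\gamma\}\le2^{-a}.
$$
Put $J_i=\lfloor\log n_i/\log4\rfloor$. Then $h_{n_i}\le r_{2J_i}$, and $\min_iJ_i\to\infty$ as $a\to\infty$.

With $\eta$ from Lemma 2.5, each $E\cap B(t_i,h_{n_i})$ is covered by at most $c$ balls $B(t,\eta r_{2J_i})$ with $t\in E$. For large $a$, the probability that any of the corresponding events $H_{J_i}^t$ fails is at most
$$
c\sum_i\exp(-J_i^{1-s})\le c2^{-a}.
$$
By the Borel–Cantelli lemma, almost surely every $u\in E$ satisfies (2.5) for infinitely many $j$. Varying $\varepsilon$ and $\phi$ over countable sets gives $\sqrt{1-q}\,\mathbb S\subset\mathbb L(u)$ for all $u\in E$. If $p=0$, then $q=0$, and this completes (i).

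*Step 4: sharpness of the inner bound.* If $q=0$, apply Step 1 to one fixed point $t\in E$ to get $\mathbb L(t)\subset\mathbb S$. If $q>0$, let $0<\gamma<q$. Fact 4 and Proposition 2.1, with all loops equal to zero, almost surely provide $u\in E$ with $\operatorname{dist}(\Theta_n^u,\sqrt{1-\gamma}\,\mathbb S)\to0$. Letting $\gamma\uparrow q$ along a sequence proves (ii).

Finally, if $p=0$, Steps 1 and 3 give relative compactness and $\mathbb L(t)=\mathbb S$ throughout $E$. If $p>0$ and $\mathbb S\ne\{0\}$, Step 2 gives a point with a strictly larger limit set. This proves (iii). □

**Proof of Theorem 1.2.** Let $\Gamma^1=0,\Gamma^2,\dots$ enumerate the loops that interpolate linearly, at equally spaced times in $[1,2]$, finite lists of elements of $\mathcal L$ beginning and ending with 0. We work on the event of Proposition 2.1.

Any sequence of these loops can be followed by an admissible $\mathbf e$. Indeed, start with the zero loop, and repeat each loop until the index of the next one is allowed. It remains to choose the sequence for a given $\mathbb K$.

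(a) Since $\mathbb K$ is compact, connected and contains 0, for each $i$ there is a finite chain in $\mathbb K$ that starts and ends at 0, has steps shorter than $1/i$, and is $1/i$-dense in $\mathbb K$. Approximate its intermediate points within $1/i$ by elements $\hat\phi$ with $\phi\in\mathcal L$. The ranges of the resulting loops converge to $\mathbb K$ in Hausdorff distance. As $\sqrt{1-\gamma}\,\mathbb S\subset\mathbb K$, (2.8) gives $\operatorname{dist}(\Theta_n^u,\mathbb K)\to0$ and $\mathbb K\subset\mathbb L(u)$.

(b) Since $\mathbb X$ is separable, we can choose $\phi_i\in\mathcal L$ so that $\{\hat\phi_i\}$ has limit set exactly $\mathbb K$. Let $V_i$ be increasing finite-dimensional subspaces with dense union in $\mathbb X$ and $\hat\phi_i\in V_i$. By Riesz's lemma and density, there are $\omega_i\in\mathcal L$ with $\|\hat\omega_i\|\le2$ and $\operatorname{dist}(\hat\omega_i,V_i)\ge1$.

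Let the $i$th loop pass through $0,\ \omega_i,\ \omega_i+\phi_i,\ \phi_i$ and return the same way. Its range consists of the points
$$
\theta\hat\omega_i,\qquad\hat\omega_i+\theta\hat\phi_i,\qquad\hat\phi_i+\theta\hat\omega_i,\qquad0\le\theta\le1.
$$
Suppose that points taken from these ranges converge along a subsequence of indices $i$. Their distances to $V_i$ must then tend to zero. This excludes the second form and forces $\theta\to0$ in the other two. The limit is therefore either 0 or a limit point of $\{\hat\phi_i\}$, and lies in $\mathbb K$. The first part of (2.8) now gives $\mathbb L(u)\subset\mathbb K$, and the second gives the reverse inclusion. □

## 3. Applications

In this section (K.1) and (K.2) hold, and $f$ is continuous and positive in a neighborhood of $E$.

### 3.1. Evaluation of the indices

Put $\Lambda_n=\log(n/k(n))$. If $\lambda(E)>0$, then
$$
p(E)=p^*:=\limsup_{n\to\infty}\frac{\Lambda_n}{\ell(n)},\qquad q(E)=q^*:=\liminf_{n\to\infty}\frac{\log\Lambda_n}{\ell(n)}.\tag{3.1}
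$$
For the first formula, note that $N(E,h_n)\le ce^{\Lambda_n}$. Conversely, every countable decomposition of $E$ has a member $F$ of positive outer measure, and then $N(F,h_n)\ge ce^{\Lambda_n}$.

For the second, covers by balls of equal radius give $\mathcal H_\gamma(E)=0$ when $\gamma>q^*$. If $0<\gamma<q^*$, then $h_n^d\le\exp\{-(\log n)^\gamma\}$ for large $n$, so $\mathcal H_\gamma(E)=0$ would imply $\lambda(E)=0$.

For sets of positive volume we obtain the following examples.

| $k(n)$ for large $n$ | $\bigcap_t\mathbb L(t)$ | Closure of $\bigcup_t\mathbb L(t)$ |
|---|---|---|
| $n/\log\log n$ | $\mathbb S$ | $\mathbb S$ |
| $n/(\log n)^\beta$, $\beta>0$ | $\mathbb S$ | $\sqrt{1+\beta}\,\mathbb S$ |
| $n\exp\{-(\log n)^\beta\}$, $0<\beta<1$ | $\sqrt{1-\beta}\,\mathbb S$ | contains $\mathbb X$ |
| $n^\beta$, $0<\beta<1$ | $\{0\}$ | contains $\mathbb X$ |

Even for $k(n)=n^\beta$, some uncountable sets have $p(E)=0$. With $d=1$, the set of sums $\sum_{i\ge1}\epsilon_i\exp(-e^{i^2})$, $\epsilon_i\in\{0,1\}$, is an example, since it has $\log N(E,h_n)=O(\sqrt{\ell(n)})$.

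### 3.2. Increments of the empirical distribution function

Let $\mathcal G=\{\mathbf 1_{[0,z]}:z\in[0,1]^d\}$, and view $\Theta_n^t$ as a function of $z$. Conditions (G.1) and (G.2) hold with $\mathcal D$ the indicators of the closed rectangles in $(-3,3)^d$, which form a Vapnik–Červonenkis class. Here $\mathbb X$ is the space $C_0$ of continuous functions on $[0,1]^d$ that vanish whenever a coordinate is zero.

**Theorem 3.1.** *Suppose that $\lambda(E)>0$ and $\Lambda_n/\ell(n)\to\infty$. Almost surely,*
$$
\{\mathbb L(t):t\in E\}=\{\mathbb K\subset C_0:\ \mathbb K\text{ closed},\ \mathbb K\supset\sqrt{1-q^*}\,\mathbb S\}.
$$
*The sets arising at points where $\{\Theta_n^t\}$ is relatively compact are exactly the compact connected members of this family.*

*Proof.* Normalized Lebesgue measure on $E$ satisfies (M$_{q^*}$). By Theorem 1.2, all the stated sets occur.

Conversely, every $\mathbb L(t)$ is closed and contains $\sqrt{1-q^*}\,\mathbb S$, by Theorem 1.1 and (3.1). Almost surely no two observations share a coordinate. Then, for every $t$, the oscillation of $\Theta_n^t$ at any point $z$ is at most $d/b_t(n)$. Its absolute value is at most $1/b_t(n)$ if a coordinate of $z$ is zero. Hence $\mathbb L(t)\subset C_0$.

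Suppose that $\{\Theta_n^t\}$ is relatively compact. It then approaches the compact, hence equicontinuous, set $\mathbb L(t)\subset C_0$. Uniformly in $z$,
$$
\Theta_{n+1}^t(z)=\frac{b_t(n)}{b_t(n+1)}\,\Theta_n^t\Big(\frac{h_{n+1}}{h_n}z\Big)+O\big(1/b_t(n)\big).
$$
Both ratios tend to 1, so $\|\Theta_{n+1}^t-\Theta_n^t\|\to0$. A relatively compact sequence whose steps tend to zero has a connected limit set. □

### 3.3. Density estimation

Let $K$ be a compactly supported Lipschitz kernel with integral 1. Put
$$
f_n(t)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{t-X_i}{h_n}\Big),\qquad
\Delta_n(t)=\Big(\frac{nh_n^d}{2f(t)\|K\|_2^2\,\ell(n)}\Big)^{1/2}\{f_n(t)-\mathbf Ef_n(t)\}.
$$

**Theorem 3.2.** *Almost surely, for either choice of sign,*
$$
\sup_{t\in E}\limsup_{n\to\infty}\pm\Delta_n(t)=\sqrt{1+p(E)},\qquad
\inf_{t\in E}\limsup_{n\to\infty}\pm\Delta_n(t)=\sqrt{1-q(E)}.
$$

*Proof.* Let $\mathcal G$ consist of the single function $g(z)=K(-z)/\sup|K|$. The functions $g_{v,\rho}$ in (G.2) depend in a uniformly Lipschitz way on a bounded finite-dimensional parameter, so (G.1) holds. We have $\mathbb S=[-\|g\|_2,\|g\|_2]$ and $\Delta_n(t)=\Theta_n^t(g)/\|g\|_2$.

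Theorem 1.1 gives the first equality and the lower bound in the second. The upper bound in the second comes from the points used in Step 4 of its proof, at which the sequence is bounded. □

## 4. Conclusion

Under the bandwidth conditions of the fixed-point law, the index $p(E)$ decides whether that law holds throughout $E$, and $q(E)$ determines the part of the Strassen set that is present at every point. The full list of limit sets in Theorem 3.1 requires $\Lambda_n/\ell(n)\to\infty$. For sequences such as $k(n)=n/(\log n)^\beta$, we have found the intersection and the closed union of the limit sets, but not which intermediate sets occur. Unbounded index classes, which Einmahl and Mason (1997) and Arcones (1997) allow at a fixed point, are not treated here.

## References

Arcones, M. A. (1997). The law of the iterated logarithm for a triangular array of empirical processes. *Electron. J. Probab.* **2**, no. 5.

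Carleson, L. (1967). *Selected Problems on Exceptional Sets.* Van Nostrand, Princeton.

Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

Deheuvels, P. and Mason, D. M. (1994). Functional laws of the iterated logarithm for local empirical processes indexed by sets. *Ann. Probab.* **22** 1619–1661.

Deheuvels, P. and Mason, D. M. (1995). On the fractal nature of empirical increments. *Ann. Probab.* **23** 355–387.

Einmahl, U. and Mason, D. M. (1997). Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Related Fields* **107** 283–311.

Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge Univ. Press.

Kahane, J.-P. (1987). Positive martingales and random measures. *Chinese Ann. Math. Ser. B* **8** 1–12.

Khoshnevisan, D. and Lee, C. Y. (2026). On the slow points of fractional Brownian motion. arXiv:2603.07483.

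Khoshnevisan, D., Peres, Y. and Xiao, Y. (2000). Limsup random fractals. *Electron. J. Probab.* **5** 1–24.

Lyons, R. (1992). Random walks, capacity and percolation on trees. *Ann. Probab.* **20** 2043–2088.

Mason, D. M. (1988). A strong invariance theorem for the tail empirical process. *Ann. Inst. H. Poincaré Probab. Statist.* **24** 491–506.

Mason, D. M. (2004). A uniform functional law of the logarithm for the local empirical process. *Ann. Probab.* **32** 1391–1418.

Mason, D. M., Shorack, G. R. and Wellner, J. A. (1983). Strong limit theorems for oscillation moduli of the uniform empirical process. *Z. Wahrsch. Verw. Gebiete* **65** 83–97.

Orey, S. and Taylor, S. J. (1974). How often on a Brownian path does the law of iterated logarithm fail? *Proc. London Math. Soc.* **28** 174–192.

Reynaud-Bouret, P. (2003). Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields* **126** 103–153.

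van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Varron, D. (2011). The almost sure behavior of certain spatial repartitions of local empirical processes indexed by functions. arXiv:1106.0192.

Varron, D. (2012). Some uniform in bandwidth functional results for the tail uniform empirical and quantile processes. arXiv:1201.5517.

Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* **118** 427–438.

Yurinskii, V. V. (1974). Exponential bounds for large deviations. *Theory Probab. Appl.* **19** 154–155.
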